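# When power-law group sizes remove the cooperation threshold on random hypergraphs

Claude

*Autonomous unpublished manuscript*

### Abstract

**People cooperate in groups of very different sizes. Replicator theory predicts that public goods games on a random hypergraph sustain cooperation only if the average return on a contribution exceeds its cost. Here we prove that a broad distribution of group sizes can remove this threshold. We consider $N$ players who each belong to $k$ groups, with $k\to\infty$ and $k=N^{o(1)}$, and who imitate the highest earner of a group. Group sizes follow a power law with exponent $\gamma>2$, softly cut off at a large power of $k$ if $\gamma\le3$. A group of size $g$ has synergy factor $\alpha g^\beta$. We find an explicit curve $\beta_c(\gamma)$ below which the replicator threshold is correct up to time $e^{\sqrt N}$. Above it, for $\gamma<4$, the expected fraction of cooperators tends to one at all times beyond $\exp(k^\varepsilon)$, for any $\varepsilon>0$. This holds for every $\alpha>0$ and every positive density of randomly placed initial cooperators. In the standard game, $\beta=1$, the critical reduced synergy factor thus drops from one for $\gamma>3$ to zero for $\gamma<3$.**

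## Introduction

Large groups are traditionally seen as the hardest setting for collective action [1]. Yet real groups span many scales. The sizes of scientific teams, for example, have approximately power-law tails [2,3]. A theory of cooperation should therefore say what a few very large groups do to a population that interacts mostly in small ones.

Alvarez-Rodriguez et al. [4] introduced a natural framework for this question. Groups are the hyperlinks of a hypergraph, each hosts a public goods game, and players imitate the highest earner of one of their groups. Suppose that a fraction $p^g$ of all memberships is in hyperlinks of order (size) $g$, and that the synergy factor is $R(g)=\alpha g^\beta$. Their replicator approximation predicts full defection below, and full cooperation above,

$$\alpha_c=1/\mathcal K_\beta,\qquad \mathcal K_\beta=\sum_g p^g g^{\beta-1}.\tag{1}$$

They tested this prediction for orders up to five, and used the underlying critical condition to infer synergy factors from co-authorship data. In the standard game, $\beta=1$, Eq. (1) says that the distribution of group sizes is irrelevant.

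Later simulations found that heterogeneous hyperdegrees shift the transition in games of two and three players [5,6]. Under weak selection, there are exact conditions for a given hypergraph [7], and approximate thresholds for regular hypergraphs which, in the linear game, approach the well-mixed value at large hyperdegree [8]. Unequal group sizes have been studied in well-mixed populations [9] and in disjoint groups, where one fully cooperative group can stabilise cooperation [10]. In a model of casual groups, fat tails were suggested to favour cooperation [11]. On graphs, hubs promote cooperation when payoffs are accumulated [12], but much of their advantage is lost when payoffs are averaged [13].

Here we analyse the stochastic dynamics of [4] rigorously, without assuming weak selection. All players have the same large hyperdegree and payoffs are averaged, so hubs play no role. For power-law orders with exponent between two and four, we locate the boundary at which Eq. (1) stops being true, and we show that beyond it the threshold is zero. Almost everyone then ends up cooperating, even if every single game rewards defection.

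Three earlier ideas inform the proof. Noise-free imitation can produce cores of permanent cooperators [14]. The core of a power-law network can be reached by moving repeatedly to a largest neighbour [15]. Finally, heavy tails remove epidemic thresholds [16], even where mean-field theory predicts otherwise [17]. In that setting a weak infection survives at a small density, whereas here the density of cooperators tends to one.

## Results

### Game Implementation

Each of $N$ players belongs to exactly $k$ hyperlinks. We write $\sigma_i=1$ if player $i$ cooperates and $\sigma_i=0$ if she defects. A hyperlink $e$ has a fraction $y_e$ of cooperators and synergy factor $R_e=R(|e|)=\alpha|e|^\beta$, where $\alpha>0$ and $\beta\ge0$. The average payoff of player $i$ is

$$\pi_i=\frac1k\sum_{e\ni i}R_ey_e-\sigma_i.\tag{2}$$

A member of $e$ with maximal payoff is a *leader* of $e$. We run the update rule of [4] in continuous time and absorb its normalising constant into the time unit. Thus, for each $e\ni i$, player $i$ copies a leader of $e$ at rate $(\max_{j\in e}\pi_j-\pi_i)/k$. Ties between leaders are broken uniformly at random.

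Initially, players cooperate independently with probability $x_0\in(0,1)$. The fraction of cooperators at time $t$ is $x_C(t)$.

### Hypergraphs with Power-Law Orders

We take

$$p^g\propto g^{1-\gamma}(1+g/\kappa)^{-\lambda}\quad(g\ge2),\qquad \gamma>2,\quad\lambda\ge0,\quad\gamma+\lambda>3,\tag{3}$$

and assign players to hyperlinks at random (see Methods). The number of hyperlinks of order $g$ then decays as $g^{-\gamma}$ up to the scale $\kappa$. For $\gamma>3$ one may take $\lambda=0$, a pure power law. For $\gamma\le3$ the soft cutoff keeps the mean number of neighbours finite. Define

$$\beta_c(\gamma)=\begin{cases}2(\gamma-2)^2/(\gamma-1),&2<\gamma\le3,\\ \gamma-2,&\gamma\ge3.\end{cases}\tag{4}$$

Throughout, $\kappa=k^c$ for an arbitrary fixed $c>2/\beta_c(\gamma)$. This places the cutoff beyond all the groups of a typical player and of her neighbours. Limits are taken as $k\to\infty$ with $k=N^{o(1)}$, all other parameters being fixed. This includes the hyperdegrees of order $\ln N$ used in [4]. From now on $\mathcal K_\beta$ denotes the limit of the sum in Eq. (1), which is finite exactly when $\beta<\gamma-1$.

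### Vanishing Threshold

**Theorem 1.** *Let $2<\gamma<4$ and $\beta>\beta_c(\gamma)$. For every $\alpha>0$, $x_0\in(0,1)$ and $\varepsilon>0$,*

$$\inf_{t\ge\exp(k^\varepsilon)}\mathbb E\,x_C(t)\longrightarrow1.$$

The expectation is over the hypergraph, the initial strategies and the dynamics. For $k$ of order $\ln N$, the waiting time is $N^{o(1)}$. In the whole strip $\beta_c(\gamma)<\beta<\gamma-1$ with $\gamma<4$, Eq. (1) therefore predicts a positive threshold that does not exist.

The value of $\beta_c$ has a simple explanation. The largest group to which a neighbour of a typical player belongs has order about $k^{2/\beta_c}$. If that group cooperates, the neighbour earns about $k^{2\beta/\beta_c-1}$ and is copied at rate about $k^{2\beta/\beta_c-2}$. When $\beta>\beta_c$, this overwhelms the rate of order one produced by the cost of cooperating.

This explains why players follow large groups, but not why large groups cooperate. A single defector who belongs to two of them can erode both. In doing so, however, she destroys her own income, whereas a cooperating leader raises hers. We show that a chain of large groups, once cooperative, is immune to anything that happens outside it. We then show that such chains become cooperative however the rest of the population behaves.

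### Validity of the Replicator Threshold

**Theorem 2.** *Let $\gamma>2$, $0\le\beta<\beta_c(\gamma)$, $x_0\in(0,1)$ and $\alpha\ne1/\mathcal K_\beta$. For every $\varepsilon>0$ there is a constant $t_0$ such that, with probability tending to one, for all $t\in[t_0,e^{\sqrt N}]$,*

$$x_C(t)\le\varepsilon\ \text{ if }\alpha<1/\mathcal K_\beta,\qquad x_C(t)\ge1-\varepsilon\ \text{ if }\alpha>1/\mathcal K_\beta.$$

The time windows of the two theorems overlap, so $\beta_c$ is a sharp boundary for $2<\gamma<4$. For $\beta\le2$ they cover every $\gamma>2$ off the boundary itself.

In the standard game, $\beta=1$, the parameter $\alpha$ is the reduced synergy factor $r=R/g$. Its critical value is $r_c=1$ for $\gamma>3$ and $r_c=0$ for $2<\gamma<3$. For $\beta=2$ the threshold disappears at $\gamma=4$, whereas Eq. (1) places its disappearance at $\gamma=3$.

## Discussion

Equation (1) weights each group by its share of memberships. Imitation also weights it by the payoffs that it displays. With a broad distribution of orders, a vanishing share of the memberships can thus determine the behaviour of almost everyone. The critical condition behind Eq. (1) should consequently be applied to data only after the tails of both group size and synergy have been examined.

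The mechanism does not require cooperation to be efficient. If $\gamma<3$, $\beta_c<\beta<\gamma-2$ and $\alpha$ is small, full cooperation gives a negative mean payoff, and Theorem 1 still applies.

The results have several limits. They are asymptotic in $k$, assume equal hyperdegrees, and need the cutoff when $\gamma\le3$. Theorem 1 does not exclude an early decline of cooperation, and its proof uses the fact that nobody copies a poorer player. The boundary $\beta=\beta_c$ and the region $\gamma\ge4$, $\beta>\gamma-2$ remain open.

## Methods

**Notation:** Put $\mu=\gamma-2$, $\nu=\min(\mu,1)$ and $a=2/\beta_c=(1+1/\nu)/\mu$. The symbols $\lesssim$, $\asymp$ and $C$ involve constants independent of $k$ and $N$, and $k$ is always large. Let $G$ have law (3), and let $T(x)=\mathbb P(G\ge x)$. For $x,w\ge1$,

$$T(x)\asymp x^{-\mu}(1+x/\kappa)^{-\lambda},\qquad p^g\asymp\frac{T(g+1)}g,\qquad w^{-\mu-\lambda}\lesssim\frac{T(wx)}{T(x)}\lesssim w^{-\mu}.\tag{5}$$

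In particular, $\mathbb EG\le k^C$.

**Random hypergraphs:** A hyperlink of order $g$ has $g$ seats. We create $\lfloor kNp^g/g\rfloor$ hyperlinks of each order $g\ge3$. We bring the number of seats to $kN$ using pairs and at most one more triple. Seats are matched uniformly to the $kN$ memberships, and repeated memberships count with multiplicity.

The order of a random seat has a law within $O(N^{-\mu/(2+\mu)})$ of (3) in total variation. Since $k=N^{o(1)}$, any exploration of at most $k^C$ seats from a player $o$ agrees, with probability $1-o(1)$, with that of the following tree. Player $o$ has $k$ hyperlinks, every other player has $k-1$ further ones, and all orders are independent copies of $G$. The member of a hyperlink nearest to $o$ is its *root*. The further hyperlinks of its other members are its *children*.

**Scores and exposure:** For $i\in e$, define the *score* and its upper bound,

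$$\psi_i(e)=\sum_{f\ni i,\,f\ne e}R_fy_f-k\sigma_i,\qquad W_i(e)=\sum_{f\ni i,\,f\ne e}R_f.$$

Then $-k\le\psi_i(e)\le W_i(e)$ and $k\pi_i=R_ey_e+\psi_i(e)$. Leaders therefore maximise the score, and the copying rate is the score difference divided by $k^2$.

The *exposure* of $i$ through a set $\mathcal F$ of her hyperlinks is

$$\Theta=\sum_{f\in\mathcal F}\Big(k+R_f+\max_{z\in f\setminus\{i\}}W_z(f)\Big).$$

It bounds her income from $\mathcal F$, the scores of her rivals there, and $k^2$ times her rate of switching through $\mathcal F$. A superscript $(x)$ means that $R(g)$ is replaced by zero for $g>x$.

**Tail estimates:** Rosenthal's inequality [18] states that $\mathbb E(\sum X_l)^m\le C_m[(\sum\mathbb EX_l)^m+\sum\mathbb EX_l^m]$ for independent $X_l\ge0$ and $m\ge1$. For a non-root member in the tree and $x\ge2$, it gives

$$\|W^{(x)}\|_m\lesssim kM_1+(kM_m)^{1/m},\qquad M_m:=\mathbb E[R(G)^m;G\le x]\lesssim(1+x^{\beta m-\mu})\ln x.\tag{6}$$

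Bounding a maximum by an $\ell^m$ norm, for a hyperlink $f$ of given order with root $i$ we obtain

$$\mathbb E\max_{z\in f\setminus\{i\}}W_z^{(x)}(f)\le|f|^{1/m}\,\|W^{(x)}\|_m.\tag{7}$$

If $m>1/\nu$, then $G^{1/m}$ is integrable uniformly in $k$.

**Lemma 1.** *Let $\Theta$ be the exposure of a player through at most $k$ specified hyperlinks below her in the tree, and let $x=k^{a+u}$.*

*(i) If $u>0$, then $\mathbb P(\Theta\ne\Theta^{(x)})\le k^{-u\mu\nu+o(1)}$.*

*(ii) If $\beta>\beta_c$, then $\zeta:=\beta-\mu\nu>0$, and $\mathbb E\Theta^{(x)}\le k^{a\beta+u\zeta+o(1)}$ for small $|u|$. Consequently, $\mathbb P(\Theta>x^\beta)\le k^{-u\mu\nu+o(1)}$ for small $u>0$.*

*Proof.* Take $m>1/\nu$. The probability in (i) is at most

$$kT(x)+k\,\mathbb E\min\{1,GkT(x)\}\lesssim k\,(kT(x))^{1/m},$$

and $kT(x)\lesssim k^{-1/\nu-u\mu}$. Letting $m\downarrow1/\nu$ proves (i).

For (ii), note that $\beta_c=2\mu\nu/(1+\nu)\ge\mu\nu$. By Eq. (7), $\mathbb E\Theta^{(x)}\lesssim k(k+\|W^{(x)}\|_m)$. As $m\downarrow1/\nu$, Eq. (6) bounds this by powers of $k$ with exponents

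$$2,\qquad a\beta+u(\beta-\mu)-(1/\nu-1),\qquad a\beta+u\zeta.$$

Since $a\beta>2$, the last is the maximum for small $|u|$. Markov's inequality and (i) give the final claim. ∎

**Relaxation:** Suppose that, until a stopping time $\tau$, a player abandons some strategy at rate at least $A$ and adopts it at rate at most $B$. The probability $P(t)$ that she holds it at time $t$ and that $\tau>t$ satisfies $P'\le B-AP$. Hence

$$P(t)\le B/A+e^{-At}.\tag{8}$$

## Appendix

Until the proof of Theorem 2, we assume $\mu<2$ and $\beta>\beta_c$. We also speed up time by $k^2$, so that copying rates equal score differences.

### Regular Hyperlinks

The condition $\mu<2$ gives $1+a-\mu a>0$. Fix $b\in(0,a)$ so small that Lemma 1(ii) applies for $|u|\le b$, that $a+b<c$, and that $1+(a-b)-\mu(a+b)>b$. Put

$$g_0=k^{a-b},\qquad g_1=k^{a+b},\qquad\omega=k^{(a+b/2)\beta},\qquad\eta=k^{-d}.$$

The constant $d>0$ is small, and in particular $k\le\omega\le\eta^2R(g_1)$. Since $\mu+\lambda>1$, we can also fix a large power $g_2$ of $k$ with $kg_2T(g_2)\le1/k$.

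A member of $e$ is *ordinary* if she is not the root and her exposure through her other $k-1$ hyperlinks is at most $\omega$. Let $e'$ and $e''$ be the largest and second largest children of $e$, with ties ordered by independent random labels. The player shared by $e$ and $e'$ is the *link*. We call $e$ *regular* if:

- (a) $g_1\le|e'|\le g_2$.
- (b) $R_{e''}\le(1-3\eta)R_{e'}$, and $W_z(e)\le R_{e''}+\eta R_{e'}$ for every member $z$ other than the root and the link.
- (c) The exposure of the link through her $k-2$ remaining hyperlinks is at most $\omega$.
- (d) At most $\eta^2|e|$ members are not ordinary, and at least $x_0|e|/2$ members are ordinary and cooperate at time zero.

**Lemma 2.** *If $d$ is small enough, a hyperlink of any given order $g\in[g_0,g_2]$ is regular with probability $1-O(\eta)$.*

*Proof.* There are $n=(g-1)(k-1)$ children. Property (a) follows from $nT(g_1)\ge k^b$ and $nT(g_2)\le1/k$. By Lemma 1, an exposure exceeds $\omega$ with probability at most $\eta^3$. Markov's and Chernoff's inequalities then give (d).

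For (c), fix a child $h$ with root $z$. If $h=e'$, then $h$ beats all the children of the other members. The latter event has probability at most $2/n$ and is independent of the remaining exposure of $z$. Summing over $h$ bounds the failure probability by $2\eta^3$.

For (b), condition on which child is largest and on the orders and labels of the others. The largest order then takes each value $l$ with probability at most $p^l/T(l+1)\lesssim1/l$. So the probability that (a) holds and the first inequality fails is $O(\eta+1/g_1)$.

For the second inequality, fix $\theta\in(0,b)$ with $4\theta(1+\mu+\lambda)<a-b$. Choose $x\in[g_1,g_2]$ with $nT(x)\asymp k^\theta$, and put $x'=xk^{-\theta}\ge k^a$. Then $|e'|\ge x$ except with superpolynomially small probability. The probability that some member has two children larger than $x'$ is at most

$$g\,(kT(x'))^2\lesssim k^{2\theta(1+\mu+\lambda)}/g\le g_0^{-1/2}.$$

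Since $x'\ge k^a$, Eq. (6) gives $\|W^{(x')}\|_m\lesssim R(x')\ln k$ for every fixed $m$. Take $d<\theta\beta$ and $m$ large. Markov's inequality shows that, with probability $1-O(1/k)$, every non-root member has $W_z^{(x')}(e)\le\eta R(x)$. Adding her at most one larger child proves (b). ∎

### Permanent Sources

The *chain* from $e_0$ is defined by $e_{n+1}=e_n'$. We denote the link between $e_n$ and $e_{n+1}$ by $j_{n+1}$, and the root of $e_0$ by $j_0$. Write $R_n=R_{e_n}$ and $|e_n|=k^{v_n}$. The choice of $e_n$ does not reveal its children, so $(v_n)$ is a Markov chain.

The function

$$F(v)=\min\Big\{\frac{v+1}\mu,\ \frac{v+1+\lambda c}{\mu+\lambda}\Big\}$$

satisfies $k^{v+1}T(k^{F(v)})\asymp1$. By Eq. (5), for small fixed $s>0$,

$$\mathbb P\big(|v_{n+1}-F(v_n)|>s\mid v_n\big)\lesssim k^{-\mu s}.\tag{9}$$

Moreover, $F$ is increasing and concave, $F(0)>0$, and its final slope is below one. It therefore has a unique positive fixed point $v_*$. Comparison with the chord from $0$ to $v_*$ gives

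$$|F(v)-v_*|\le(1-\rho)|v-v_*|,\qquad\rho=F(0)/v_*\in(0,1).\tag{10}$$

The choice of $b$ gives $F(a-b)>a+b$, and hence $v_*>a+b$.

Fix $s>0$ and put $Y=k^{v_*+s}$. Let $h_0,h_1,h_2$ be consecutive hyperlinks of a chain, with $g_1\le|h_0|\le2Y$. We say that $h_0$ *starts a source of scale $Y$* if:

- $|h_1|$ and $|h_2|$ lie in $[Y,2Y]$;
- all other children of $h_0,h_1,h_2$ have order at most $Y/\ln k$;
- the two links joining them cooperate at time zero.

**Lemma 3.** *Given $|h_0|$, this event has probability $\gtrsim|h_0|k^{-v_*-2(\mu+\lambda)s}$. Suppose it occurs, the three hyperlinks are regular, and the root of $h_0$ has $W(h_0)\le x_0R(Y)/4$. Then, at all times, both links cooperate, each of the three hyperlinks has $y\ge x_0/2$, and the second link is the only leader of $h_2$.*

*Proof.* Since $F(v_*+s)<v_*+s$, we have $YkT(Y/\ln k)\to0$. A hyperlink of order $g\le2Y$ thus has no child above $Y/\ln k$ with probability $1-o(1)$. It has exactly one, lying in $[Y,2Y]$, with probability $\gtrsim gkT(Y)\gtrsim gk^{-v_*-(\mu+\lambda)s}$. Multiplying proves the first claim.

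Let $S$ consist of the two links and the ordinary initial cooperators of $h_0,h_1,h_2$. Suppose that all of $S$ cooperates. Each of the three hyperlinks then contains one of the two links with score at least $x_0R(Y)/2-k$. By (b), (c) and the hypothesis, its members outside $S$ score at most $x_0R(Y)/4$.

Any other hyperlink meeting $S$ is counted in an exposure bounded by $\omega$. Its member in $S$ scores at least $x_0R(g_1)/2-k>\omega$. Thus every hyperlink meeting $S$ has all its leaders in $S$, and no member of $S$ can be the first to defect. ∎

### Structure of a Chain

Below, $\delta>0$ is small compared with $d$. The constants in $O(\delta)$ do not depend on $\delta$.

**Lemma 4.** *Let $e_0$ have a given order in $[g_0,g_1]$. With probability $1-O(k^{-\delta})$, there are indices $1\le n_0<\ell\le k^{O(\delta)}$ and a level $\Lambda=k^{\beta v_*-O(\delta)}$ such that:*

*(i) $e_0,\dots,e_\ell$ are regular, and $|R_{n-1}/R_{n+1}-1|>3\eta$ for $1\le n\le\ell$;*

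*(ii) $v_{n+1}\ge v_n+\delta$ for $n\le n_0$, and $2\Lambda\le R_n\le\Lambda k^{O(\delta)}$ for $n_0\le n\le\ell$;*

*(iii) at all times, $j_\ell$ cooperates and is the only leader of $e_\ell$, with score at least $\Lambda$;*

*(iv) at all times, the leaders of $e_n$ score at least $\Lambda$, for $n_0\le n<\ell$.*

*Proof.* Follow the chain for $k^{D_1\delta}$ steps, where $D_1=2+4(\mu+\lambda)$. By Lemma 2 and the bound $O(1/l)$ in its proof, each step violates (i) with probability $O(\eta)$. The total is $O(k^{-\delta})$.

*The orders.* Take $D_2=(D_1+1)/\mu$. By Eq. (9), all steps satisfy $|v_{n+1}-F(v_n)|\le D_2\delta$ with probability $1-O(k^{-\delta})$. By Eq. (10), $v_n$ then increases by at least $\delta$ per step until it enters the window $|v-v_*|\le(D_2+1)\delta/\rho$, which it never leaves. Let $n_0$ be the last index outside the window. As $F$ has slope at least $1/(\mu+\lambda)$, there is a constant $D$ with $|v_n-v_*|\le D\delta$ for all $n\ge n_0$.

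*The terminal source.* From any order in $[g_0,g_2]$, Eqs. (9) and (10) show that a bounded number of steps produces two consecutive exponents within $\delta$ of $v_*$, with probability at least $1/2$. The second of these hyperlinks starts a source of scale $k^{v_*+2\delta}$ with probability $\gtrsim k^{-(D_1-1)\delta}$.

Divide the chain into blocks of bounded length. Except with superpolynomially small probability, either an order leaves $[g_0,g_2]$, which we have excluded, or some block contains such a source. Call it $e_{\ell-2},e_{\ell-1},e_\ell$. Its root has $W\le R_{\ell-3}+\omega$, so Lemma 3 applies. This gives (iii) for the level $\Lambda$ chosen below.

*Side sources.* Put $X=k^{v_*-(1-\rho)w}$ for some $w>0$. Applying Eq. (10) at $v_*-w$ gives $k^{v_*+1}T(X)\gtrsim k^w$. Call a child of $e_n$ successful if it has order in $[X,2X]$ and starts a source of scale $k^{v_*+2D\delta}$ whose three hyperlinks are regular.

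Given $v_n\ge v_*-D\delta$, the children succeed independently. By Lemmas 2 and 3, the expected number of successes is

$$\gtrsim k^{w-D\delta}\Big(k^{-(1-\rho)w-4(\mu+\lambda)D\delta}-O(\eta)\Big).$$

Take $w$ to be a large enough multiple of $\delta$. For small $\delta$, this expectation is at least $k^\delta$, and $g_1\le X\le k^{v_*-D\delta}$. So every $e_n$ with $n_0\le n<\ell$ has a successful child, except with superpolynomially small probability.

The root of that child has $W\le R_n+R_{n+1}+\omega$ in it, so Lemma 3 applies. Her score in $e_n$ is then always at least $\Lambda:=x_0R(X)/4$. This proves (iv) and completes (ii). ∎

### Locking a Chain

**Lemma 5.** *Suppose that a chain has the properties in Lemma 4 and that $W_{j_0}(e_0)\le2\omega$. Suppose also that the hyperlinks within distance six of it form a tree with at most $k^C$ seats. Then, with probability at least $1-e^{-k}$, at all times after $\exp(k^{O(\delta)})$ player $j_1$ cooperates and is the only leader of $e_0$, with score at least $R(g_1)/2$.*

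*Proof.* Call $e_n$ *filled* if at least $(1-\eta)|e_n|$ of its members are ordinary cooperators. Let $\mathcal S_n$ be the set of configurations in which $j_n,\dots,j_\ell$ cooperate and $e_n,\dots,e_\ell$ are filled.

*Step 1: stability.* If $e_{l+1}$ is filled, then $j_{l+1}$ scores at least $(1-\eta)R_{l+1}-k$ in $e_l$. By (b), she strictly beats every other member except possibly $j_l$. Together with (iii), this shows that in $\mathcal S_n$ all leaders of $e_n,\dots,e_\ell$ cooperate. The links $j_n,\dots,j_\ell$ and the ordinary cooperators of these hyperlinks also lead all their hyperlinks off the chain, where rivals score at most $\omega$.

Hence the process can leave $\mathcal S_n$ only if $j_n$ copies $j_{n-1}$ in $e_{n-1}$. There $j_{n-1}$ scores at most $R_{n-2}+\omega$, or $2\omega$ if $n=1$. By (ii), $\mathcal S_n$ is therefore never left when $n\le n_0+1$. It suffices to reach $\mathcal S_1$.

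*Step 2: filling.* Put $t_1=(\ln k)^2/\Lambda$, and note that $\omega/\Lambda\lesssim\eta^2$. Suppose that for a time $t_1$ all leaders of $e_n$ cooperate and score at least $\Lambda$. An ordinary member adopts cooperation at rate at least $\Lambda-\omega$ and abandons it at rate at most $\omega$. By Eq. (8), (d) and Markov's inequality, $e_n$ ends up filled with probability $1-O(\eta)$. In particular, (iii) takes the process to $\mathcal S_\ell$ with this probability.

*Step 3: converting a link.* Consider a modified process in which $j_{n_0+1},\dots,j_\ell$ are forbidden to switch to defection. Let it be in $\mathcal S_{n+1}$, where $n_0<n<\ell$, and suppose that $j_n$ defects. Let $\tau$ be the first time at which $j_n$ cooperates, or one of $e_{n-1}$ and $e_n$ has a cooperating leader.

Before $\tau$, by (iv), each ordinary member of $e_{n-1}$ abandons cooperation at rate at least $\Lambda-\omega$ and adopts it at rate at most $\omega$. Equation (8) and (d) give

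$$\mathbb P\big(\tau>t_1,\ y_{e_{n-1}}(t_1)>\eta\big)=O(\eta).$$

But if $y_{e_{n-1}}\le\eta$, then $\psi_{j_n}(e_n)\le\eta R_{n-1}+\omega<R_{n+1}/4$, so $j_{n+1}$ leads $e_n$. Hence $\tau\le t_1$ with probability $1-O(\eta)$.

At time $\tau$, at most three specified moves make $j_n$ cooperate, and each has rate at least $k^{-C}$. To see this, put $\xi=\min\{1,R_{n-1}/|e_{n-1}|,R_n/|e_n|\}\ge k^{-C}$. Tie-breaking lowers a rate by at most a factor $g_2$. If $j_n$ still defects, there are two cases.

*Case A: $j_n$ is the only leader of $e_n$, and $e_{n-1}$ has a cooperating leader.* If that leader beats $j_n$ by at least $\xi$, then $j_n$ copies her. Otherwise (iv) and (c) give $R_ny_{e_n}\ge\Lambda/2$. Thus $y_{e_n}>\eta^2$, and $e_n$ contains an ordinary cooperator. Let her copy $j_n$. This lowers $\psi_{j_n}(e_{n-1})$ by at least $\xi$ and changes no other score in $e_{n-1}$. Now $j_n$ copies the cooperating leader.

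*Case B: $j_{n+1}$ is a leader of $e_n$.* If she beats $j_n$ by at least $\xi$, then $j_n$ copies her. Otherwise

$$(1-2\eta)R_{n+1}\le R_{n-1}y_{e_{n-1}}\le(1+\eta)R_{n+1}.$$

By (i), this forces $R_{n-1}>(1+3\eta)R_{n+1}$. With (ii), we get $\eta<y_{e_{n-1}}<1-\eta$, so $e_{n-1}$ has ordinary members of both strategies.

If all leaders of $e_{n-1}$ defect, let an ordinary cooperator copy one. Then $j_{n+1}$ beats $j_n$ by at least $\xi$, and $j_n$ copies her. If instead $e_{n-1}$ has a cooperating leader, let an ordinary defector copy that leader. This makes $j_n$ the only leader of $e_n$, and we are in Case A.

The players who affect scores in $e_{n-1}$ or $e_n$ switch at total rate at most $k^C$. With probability at least $k^{-C}$, for a larger $C$, the specified moves are therefore the next switches among them and occur within time $t_1$. Once $j_n$ cooperates, Step 2 applies to $e_n$. So the modified process passes from $\mathcal S_{n+1}$ to $\mathcal S_n$ within time $3t_1$ with probability at least $k^{-C}$.

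*Step 4: removing the modification.* The modified process thus reaches $\mathcal S_{n_0+1}$ within time $3\ell t_1=k^{O(\delta)}/\Lambda$ with probability at least $k^{-C\ell}$. By (ii), (b) and (c), the forbidden switches have total rate at most $\Lambda k^{O(\delta)}$.

On any modified path of this duration, the likelihood ratio of the original process to the modified one is at least $\exp(-k^{O(\delta)})$. From any configuration it can visit, the original process therefore reaches $\mathcal S_{n_0+1}$ within unit time with probability at least $\exp(-k^{O(\delta)})$.

*Step 5: descent.* Let the process be in $\mathcal S_{n+1}$, where $1\le n\le n_0$. By Step 1, $j_{n+1}$ is forever the only leader of $e_n$. Player $j_n$ and the ordinary members adopt cooperation at rate at least $R_{n+1}/2$. They abandon it at rates at most $2R_n\le2k^{-\beta\delta}R_{n+1}$ and $\omega$, respectively. By Eq. (8), the process is in $\mathcal S_n$ one time unit later with probability $1-o(1)$.

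The sets $\mathcal S_{n_0+1},\dots,\mathcal S_1$ are never left, so repeating the attempts in Steps 4 and 5 proves the lemma. ∎

### Proof of Theorem 1

By symmetry, $\mathbb Ex_C(t)=\mathbb P(\sigma_o(t)=1)$. Choose $\delta$ so that the time in Lemma 5 is at most $\exp(k^{\varepsilon/2})$. Then choose $u>0$ small compared with $\delta$, and put $x=k^{a-u}$. Let $\mathcal Z$ be the set of second-generation hyperlinks of order above $x$. The root $z(h)$ of $h\in\mathcal Z$ is a neighbour of $o$.

In probability, $o$ has $k^{1/\nu+o(1)}$ neighbours. The upper bound follows from $\mathbb E(\sum_{l\le k}G_l)^{1/m}\lesssim k$ for $m>1/\nu$. The lower bound is trivial if $\mu\ge1$, and otherwise comes from her largest hyperlink. There are thus $k^{a\mu+o(1)}$ second-generation hyperlinks, and the largest has order $k^{a+o(1)}$.

Let $\Theta_o$ be the exposure of $o$ through all her hyperlinks. With probability $1-o(1)$, the following hold:

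1. All hyperlinks of $o$ have order at most $x$. Moreover, $\Theta_o\le k^{(a+u)\beta}\le\omega$ and $\Theta_o^{(x)}\le k^{a\beta-u\zeta/2}$.
2. $|\mathcal Z|\le k^{u(1+\mu)}$, all orders in $\mathcal Z$ lie in $[g_0,g_1]$, and some $h_*\in\mathcal Z$ has $R_{h_*}\ge k^{a\beta-u\zeta/4}$.
3. For each $h\in\mathcal Z$, the chain from $h$ satisfies Lemma 4, and $z(h)$ has exposure at most $\omega$ through the other $k-2$ hyperlinks below her.

The first item follows from $kT(x)\to0$ and Lemma 1, and the second from Eq. (5). For the third, condition on there being at most $k^{a\mu+u}$ second-generation hyperlinks. The expected number that have order in $(x,g_1]$ and fail is then $O(k^{u(1+\mu)-\delta})=o(1)$.

Stop each chain after $k^{D_1\delta}$ steps, or before any order above $g_2$. Since $\mathbb EG\le k^C$, the region within distance six of $o$ and of these chains has polynomial expected size. With probability $1-o(1)$ it has at most $k^C$ seats and coincides with the corresponding region of the finite hypergraph. We fix a hypergraph and initial strategies with all these properties.

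Since $W_{z(h)}(h)\le2\omega$, Lemma 5 applies to every $h\in\mathcal Z$. Let $t\ge\exp(k^\varepsilon)$, and condition on all these chains having reached $\mathcal S_1$ by time $t-2$. This event has probability $1-o(1)$.

From then on, $z(h)$ and the ordinary members of $h$ adopt cooperation at rate at least $R(g_1)/4$ and abandon it at rate at most $2\omega$. Let $\mathcal B$ be the set of configurations in which some $z(h)$ defects or $y_{h_*}<1/2$. By Eq. (8), $\mathcal B$ has probability $O(|\mathcal Z|\eta^2)$ at each time in $[t-1,t]$.

Outside $\mathcal B$, no defecting neighbour of $o$ belongs to a hyperlink of order above $x$. Player $o$ then abandons cooperation at rate at most $\Theta_o^{(x)}$. In the hyperlink she shares with $z(h_*)$, that cooperator scores at least $R_{h_*}/2-k$, while every defector scores at most $\Theta_o^{(x)}$. So $o$ adopts cooperation at rate at least $R_{h_*}/3$. Inside $\mathcal B$, she abandons it at rate at most $\Theta_o$.

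The probability $P$ that $o$ defects therefore obeys

$$P'\le\Theta_o^{(x)}+\Theta_o\,\mathbb P(\mathcal B)-\tfrac13R_{h_*}\big(P-\mathbb P(\mathcal B)\big).$$

Integrating over $[t-1,t]$ gives

$$P(t)\lesssim k^{-u\zeta/4}+k^{u(\beta+\zeta/4+1+\mu)-2d}+e^{-R_{h_*}/3}=o(1),$$

uniformly in $t$. Returning to the original time scale only shortens the waiting time. ∎

### Proof of Theorem 2

Now $\beta<\beta_c\le\mu$, and time runs at its original speed. Put $q^g=\lim_kp^g$ and $A=\alpha\mathcal K_\beta-1\ne0$. We may assume $\varepsilon<\min(x_0,1-x_0)$. Fix $\varepsilon'>0$ much smaller than $\varepsilon$.

*Large hyperlinks.* Take $x=k^{a+u}$ with $u>0$ small, and $m$ slightly above $1/\nu$. Since $\beta<\mu$, we have $M_1\lesssim1$. The exponent $1/m+(a+u)(\beta-\mu/m)$ is close to $a\beta-1<1$. Hence Eq. (6) gives $\|W^{(x)}\|_m\lesssim k$.

In every configuration, player $i$ switches through hyperlinks of order above $M$ at rate at most

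$$\xi_i=k^{-2}\sum_{e\ni i,\ |e|>M}\Big(k+\max_{z\in e\setminus\{i\}}W_z(e)\Big).$$

In the tree, Eq. (7) gives $\mathbb E\xi_o^{(x)}\lesssim\mathbb E[G^{1/m};G>M]$. By Lemma 1(i), $\xi_o=\xi_o^{(x)}$ with probability $1-o(1)$. We can thus fix $M$ such that, with probability at least $1-\varepsilon'$, the set $\mathcal G=\{i:\xi_i\le\varepsilon'\}$ contains at least $(1-\varepsilon')N$ players.

*Uniform mixing.* We use the following concentration inequality [19]. If a function of a uniform permutation of $n$ objects changes by at most $2$ under any transposition, it deviates from its mean by $s$ or more with probability at most $2e^{-s^2/(8n)}$.

Colour the players with four colours, and count the hyperlinks of a fixed order $g$ with a given ordered colour pattern. Apply the inequality with $n=kN$, and take a union bound over the $4^N$ colourings. With probability $1-o(1)$, every such count equals $kNq^g/g$ times the product of the colour frequencies, up to $o(kN)$.

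Define the mean-field payoff

$$\bar\pi_i=A\sigma_i+x_C\sum_gq^gR(g)(1-1/g).$$

Truncate the benefits in $\pi_i$ and $\bar\pi_i$ at a fixed order $M'$. Colour each player by her strategy and by the sign of the difference between the two truncated payoffs. The sum of the absolute differences is then an affine function of the pattern counts that vanishes at their product values. It is therefore $o(N)$.

The omitted benefits total at most $N\sum_{g>M'}(p^g+q^g)R(g)$. As $\beta<\mu$, this is an arbitrarily small multiple of $N$ for large $M'$. Thus, in probability,

$$\max_\sigma\frac1N\sum_i|\pi_i-\bar\pi_i|\longrightarrow0.\tag{11}$$

*Drift.* For $|e|\le M$, put $D_e=\max_{i\in e}|\pi_i-\bar\pi_i|$. Replacing $\pi$ by $\bar\pi$ changes each member's switching rate through $e$ by at most $6D_e/k$. Indeed, if $D_e<|A|/2$, the leaders' strategy is unchanged and each payoff difference changes by at most $2D_e$. Otherwise the two rates are at most $4D_e/k$ and $2D_e/k$. By Eq. (11), these errors sum to $o(N)$.

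Under $\bar\pi$, only players with the less profitable strategy switch. They do so at rate $|A|/k$ through each mixed hyperlink. The pairs alone give a total rate $N|A|q^2x_C(1-x_C)+o(N)$, where $q^2>0$ is the weight of order two.

Let $A<0$ and $X=N^{-1}\sum_{i\in\mathcal G}\sigma_i$. Then $|X-x_C|\le\varepsilon'$, and $X$ jumps by $\pm1/N$ at total rate $O(N)$. In every configuration its drift is at most

$$-|A|q^2x_C(1-x_C)+O(\varepsilon').$$

Hence the drift is below some $-\chi<0$ whenever $X\in[\varepsilon/3,1-\varepsilon/3]$, with $\chi$ independent of $\varepsilon'$. For a small constant $\theta>0$, the process $\exp[\theta N(X+\chi t/2)]$ is a supermartingale while $X$ remains in this interval.

By optional stopping, $X$ falls below $\varepsilon/3$ by time $t_0=4/\chi$, except with probability exponentially small in $N$. Each later excursion above $\varepsilon/3$ reaches $2\varepsilon/3$ with exponentially small probability. The expected number of excursions before time $e^{\sqrt N}$ is $O(Ne^{\sqrt N})$.

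So $x_C\le\varepsilon$ throughout $[t_0,e^{\sqrt N}]$ with probability at least $1-\varepsilon'-o(1)$, and $\varepsilon'$ is arbitrary. For $A>0$, the same argument applies to the defectors in $\mathcal G$. ∎
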